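\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mvec}{\mathbf{M}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{A sharp threshold separates synchrony from solitary states in symmetric balanced networks at high gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the balanced firing-rate network of Barreiro, Kutz and Shlizerman with all-to-all coupling, no self-coupling and no disorder. Its $n_E$ excitatory cells always synchronize. We ask how many of its $n_I$ inhibitory cells can stay out of step. Fix $\alpha=n_E/n_I>1$, take the network large, and then take the gain large. If $\alpha>\sqrt3$, almost every solution converges to a single synchronous oscillation. If $\alpha<\sqrt3$, almost every solution converges to one of exactly $2n_I+1$ stable cycles: the synchronous one, or one on which a single inhibitory cell has separated from the rest. The synchronous cycle is linearly stable on both sides of this threshold. For fixed sizes $n_E>n_I\ge2$ and large gain, we give the exact criterion for almost global synchrony, leaving six small networks undecided.
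\end{abstract}

\noindent\textbf{Key words:} balanced networks, symmetry, synchronization, solitary states, Glass networks

\medskip
\noindent\textbf{AMS subject classifications:} 34C14, 34C25, 34D06, 34E15, 92B20

\section{Introduction}
The symmetries of a network restrict the patterns of activity that it can produce, but they usually leave many candidates. If the cells of a population are interchangeable, every partition of that population into synchronized clusters defines an invariant subspace. Local bifurcation theory finds solutions in these subspaces and tests their stability. Deciding where a typical initial condition ends up requires a global argument.

Barreiro, Kutz and Shlizerman \cite{BKS} showed that symmetry matters in balanced excitatory-inhibitory networks of the type introduced in \cite{RA}, once self-coupling is removed. They proved that the excitatory cells of the symmetric network synchronize, and found equilibria and limit cycles on which the inhibitory cells form two or three clusters. Related symmetry breaking in small circuits is analyzed in \cite{FCP}. Parker and Barreiro \cite{PB} studied the stability of these solutions, combining analysis with numerical continuation. They reported that at large gain a single stable cycle remains, on which each population is synchronized. The computations in \cite{BKS,PB} use four excitatory cells per inhibitory cell.

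This return to synchrony is not automatic. An inhibitory cell inhibits every cell but itself, so the coupling always pushes two inhibitory cells apart, and it pushes harder as the gain grows. How many inhibitory cells can stay out of step at high gain, and does the answer depend on the composition of the network?

In this paper we answer these questions for the symmetric network without self-coupling, at any fixed ratio $\alpha=n_E/n_I>1$, when the size and then the gain are large. For almost every initial condition the answer is \emph{none} if $\alpha>\sqrt3$, and \emph{at most one} if $\alpha<\sqrt3$. In the second case, stable cycles with one separated cell do occur. At fixed size we locate the threshold exactly, except for six small networks. For $\alpha=4$ this proves the conclusion of \cite{PB} for every $n_I\ge2$, and it also excludes nonperiodic attractors at large gain.

At infinite gain the model is a Glass network, whose return maps are fractional linear \cite{GP,Ed}. That limit suggests the threshold but does not decide the problem. Cells that are synchronizing eventually lie closer together than the width of the sigmoid, where a step function is a poor approximation. The limit also has a continuum of cycles with two separated cells, which in large networks attract only a null set at large finite gain. Our main tool is an estimate for the growth of the gap between neighboring cells that holds whatever the size of the gap.

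\section{Mathematical model}
The network has $N=n_E+n_I$ cells, with $n_E>n_I\ge2$, and obeys
\begin{equation}\label{eq:orig}
\dot{\mathbf x}=-\mathbf x+N^{-1/2}\,\mathbf H\tanh(g\mathbf x).
\end{equation}
The diagonal of $\mathbf H$ is zero. Its other entries equal $\mu_E>0$ in excitatory columns and $-\alpha\mu_E$ in inhibitory columns. Balance means that $\alpha=n_E/n_I$.

We multiply all activities by $g^*=\sqrt N/(\alpha\mu_E)$ and write
\[
n=n_I,\qquad \gamma=1/\alpha,\qquad \kappa=g/g^*,\qquad \phi(x)=\tanh(\kappa x).
\]
The excitatory activities $E_i$ and inhibitory activities $x_j$ then satisfy
\begin{equation}\label{eq:sys}
\dot E_i=-E_i-\gamma\phi(E_i)+S,\qquad \dot x_j=-x_j+\phi(x_j)+S,\qquad
S=\gamma\sum_i\phi(E_i)-\sum_j\phi(x_j).
\end{equation}
A periodic orbit is \emph{synchronous} if all $E_i$ agree and all $x_j$ agree. It is \emph{solitary} if all $E_i$ agree and all but exactly one of the $x_j$ agree; the term comes from \cite{MPR}. Set
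\[
\Lambda=\frac{2n_E-1}{2n_I-1},\qquad \rho=3\,\frac{2n_I-1}{2n_I-3},\qquad
\beta_r=(2r+1)^{1/r}=\exp\int_0^1\frac{2\,d\omega}{1+2r\omega}.
\]
Then $\Lambda>\alpha$, and $\log\beta_r$ is decreasing and convex in $r$. Since $1+2r\omega\le 2r-1+2\omega$, we also have $\beta_r\ge(2r+1)/(2r-1)$, so that $3\beta_{n-1}\ge\rho$.

\begin{Theorem}[Networks of fixed size]\label{thm:fixed}
Fix $n_E>n_I\ge2$. For all sufficiently large $g$:
\begin{enumerate}
\item[(a)] There is a synchronous cycle, whose period tends to $2\log\Lambda$ as $g\to\infty$. It is linearly stable if $\Lambda>\beta_{n-1}$ and unstable if $\Lambda<\beta_{n-1}$.
\item[(b)] If $\Lambda^2>3\beta_{n-1}$, or if $\Lambda^2>\rho$ and $n_I\ge8$, then Lebesgue almost every solution of \eqref{eq:orig} converges to this cycle.
\item[(c)] If $\Lambda^2<\rho$, the inhibitory cells fail to synchronize for a nonempty open set of initial conditions. If also $n_I\ge4$, there are $2n_I$ linearly stable solitary cycles, whose period tends to $\log\rho$.
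\end{enumerate}
\end{Theorem}

Thus almost every solution synchronizes at large gain if and only if
\[
(2n_E-1)^2(2n_I-3)>3(2n_I-1)^3,
\]
except possibly for $(n_E,n_I)=(5,2)$, $(8,4)$, $(10,5)$, $(12,6)$, $(13,7)$ and $(14,7)$. These are the pairs with $n\le7$ and $\rho\le\Lambda^2\le3\beta_{n-1}$. Equality $\Lambda^2=\rho$ forces $2n-3$ to divide $3$, and occurs only at $(5,2)$.

\begin{Theorem}[Large networks]\label{thm:large}
Fix a rational $\alpha>1$. There is $n_0(\alpha)$ such that, for each network with $n_E=\alpha n_I$ and $n_I\ge n_0$, the following holds when $g$ is sufficiently large (depending on the network).
\begin{enumerate}
\item[(a)] If $\alpha>\sqrt3$, the synchronous cycle is linearly stable and attracts almost every solution.
\item[(b)] If $\alpha<\sqrt3$, the synchronous cycle and the $2n_I$ solitary cycles are linearly stable, and almost every solution converges to one of them.
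\end{enumerate}
\end{Theorem}

\noindent\textbf{Example 1}: If $\alpha=4$, then $\Lambda^2>16>3\beta_{n-1}$, so Theorem \ref{thm:fixed}(b) applies for every $n_I\ge2$.

\medskip
\noindent\textbf{Example 2}: Let $n_I=8$ and let $g$ be large. With $15$ excitatory cells, almost every solution synchronizes. With $14$, the synchronous cycle is still stable, but it coexists with $16$ stable solitary cycles.

\subsection{Preliminary analysis}
Unless stated otherwise, $n_E$ and $n_I$ are fixed and $\kappa$ is large. Positive constants $c,C$ do not depend on $\kappa$. The symbols $O$ and $o$ refer to $\kappa\to\infty$, uniformly over the solutions considered.

All inhibitory cells solve the same scalar equation, so their order never changes. Differences between excitatory cells decay at least as fast as $e^{-t}$, because $\phi$ is increasing \cite[Lemma 3]{BKS}. Write $E=E_1$. Every solution therefore enters and remains in the region
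\[
|E_i|,|x_j|\le2n,\qquad |x_j-E_i|\le2,\qquad |E_i-E|\le (n\kappa^3)^{-1}.
\]
We then call it \emph{settled}. A settled solution has all speeds at most $4n$, and
\[
S=n\phi(E)-\sum_j\phi(x_j)+\eta(t),\qquad |\eta|\le\kappa^{-2},\qquad \eta(t)\to0\ \text{ as }t\to\infty .
\]

\begin{Lemma}\label{lem:escape}
Fix $M$. For large $\kappa$, almost every solution has $|E|\ge M/\kappa$ at arbitrarily late times.
\end{Lemma}
\begin{proof}
Any other solution enters the compact set $Z$ of settled states whose forward orbits satisfy $|E_i|\le(M+1)/\kappa$ for all $i$. On these orbits $|E_2-E_1|$ decays at rate at least $\lambda=\gamma\kappa\sech^2(M+1)$. The image of $Z$ at time $t$ thus has volume at most $Ce^{-\lambda t}$. But $\mathbf H$ has zero diagonal, so the divergence is $-N$ and this volume equals $e^{-Nt}|Z|$. Once $\lambda>N$, the set $Z$ and its preimages at integer times are null.
\end{proof}

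We will also use a consequence of the center-stable manifold theorem \cite{Shub}: a periodic orbit with a Floquet multiplier outside the unit circle attracts only a null set. The next lemma, a standard cone argument, will identify such orbits.

\begin{Lemma}\label{lem:cone}
Let $P$ be a $C^1$ map on an open subset of $\R^k\times\R^l$, $k\ge1$. Suppose that the difference $(y,z)$ of any two points and the difference $(y',z')$ of their images satisfy
\[
|y'|\ge(1+\lambda)|y|-b|z|,\qquad |z'|\le\delta|y|+\nu|z|,
\]
with positive constants such that $\nu<1$ and $b\delta<\lambda(1-\nu)$. Then there is at most one nonempty compact set $\Omega$ with $P\Omega=\Omega$. It is a fixed point with an eigenvalue outside the unit circle.
\end{Lemma}
\begin{proof}
The cone $(1-\nu)|z|\le\delta|y|$ is invariant, and within it $|y|$ grows by a fixed factor greater than one. Distinct points of $\Omega$ therefore have their difference outside the cone, where $|z'|<|z|$. If $\Omega$ had two points, a pair maximizing $|z|$ could not have preimages in $\Omega$. Apply this also to the union of two such sets. Finally, the derivative at the fixed point preserves and expands the same cone.
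\end{proof}

\section{Periodic solutions at high gain}

\subsection{The half-cycle map}
Consider a settled solution at a moment when $E=0$ and all $x_j$ have the same sign. Using the odd symmetry of \eqref{eq:sys} and relabeling, assume that $x_1\le\dots\le x_n<0$, and put
\[
d_r=x_{r+1}-x_r\quad(r<n),\qquad d_n=-x_n .
\]
The cells are about to cross zero upward, and the gap $d_r$ has $r$ cells behind it. We say that $d_1$ \emph{trails} and $d_{n-1}$ \emph{leads}. These are the \emph{outer} gaps, and $d_2,\dots,d_{n-2}$ are the \emph{inner} gaps.

A \emph{half-cycle} is the interval $[0,T]$ ending at the next zero of $E$. If all $x_j(T)>0$, we change signs and reverse the labels to obtain a new vector $d'$. The gap $d_r$ becomes $d'_{n-r}$, so each outer gap alternately leads and trails.

\begin{Lemma}\label{lem:map}
There is $p_0>0$ such that, for large $\kappa$, almost every solution reaches
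$\K=\{d\ge0:\sum_r d_r\le2,\ d_n\ge p_0\}$
after it has settled. A half-cycle starting in $\K$ ends in $\K$, with
\begin{equation}\label{eq:approx}
e^T=\tau(d)+O(1/\kappa),\qquad d'=Q_0(d)+O(1/\kappa).
\end{equation}
Here
\begin{equation}\label{eq:Q0}
\tau(d)=1+\sum_{r=1}^n\frac{2r\alpha}{2r-1}d_r,\quad
Q_0(d)_{n-r}=\frac{2r+1}{2r-1}\frac{d_r}{\tau}\ \ (r<n),\quad
Q_0(d)_n=\frac1\tau\sum_{r=1}^n\frac{2r\alpha-1}{2r-1}d_r .
\end{equation}
\end{Lemma}
\begin{proof}
Choose $M_0$ with $n(1-\tanh M_0)\le\frac18\min(\gamma,1-\gamma)$. From \eqref{eq:sys}:
\begin{enumerate}
\item[(i)] if $E\ge M_0/\kappa$, then $\dot x_j\ge\frac34-x_j$ for every $j$;
\item[(ii)] if $E\ge M_0/\kappa$ and $x_1\le0$, then $\dot E\ge\frac{1-\gamma}2-E$;
\item[(iii)] if $x_1\ge M_0/\kappa$, then $\dot E\le-\frac\gamma2-E$; if $x_n\le-M_0/\kappa$, then $\dot E\ge\frac\gamma2-E$.
\end{enumerate}

\emph{Reaching a zero of $E$.} Let $M'>M_0$ be given, and suppose that $E\ge M/\kappa$ at some time, with $M$ large. By (i) and (iii), $E$ falls to $M_0/\kappa$ within a bounded time. Let $t_2$ be the first time it does so, and $t_1$ the last earlier time with $E=M/\kappa$. By (ii), $x_1(t_1)>0$. Since $t_2-t_1\ge(M-M_0)/(4n\kappa)$, inequality (i) gives $x_1(t_2)\ge(M-M_0)/(8n\kappa)$. By (iii), $E$ reaches zero within a further time $2M_0/(\gamma\kappa)$, during which $x_1$ changes by at most $8nM_0/(\gamma\kappa)$. Thus, for a suitable $M=M(M')$, we have $x_1\ge M'/\kappa$ from $t_2$ until $E$ vanishes.

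\emph{One half-cycle.} Start from $E=0$ and $d_n\ge M_1/\kappa$. If $M_1$ is large, (iii) shows that $E$ rises to $M(2M_0)/\kappa$ in time $O(1/\kappa)$, while $x_n\le-M_0/\kappa$. The preceding paragraph then applies. By (ii), $E(t)\ge ct$ until $x_1=0$. A time $O(1/\kappa)$ later, (iii) takes over and gives $E(t)\ge\gamma(T-t)/2$. Each $x_j$ has one zero, and obeys (i) outside initial and final intervals of length $O(1/\kappa)$. Replacing $\phi$ by $\sgn$ therefore changes the inputs by $O(1/\kappa)$ in $L^1(0,T)$.

In the time variable $e^t$, the quantities $e^tE$ and $e^tx_j$ have velocities equal to their inputs. After the replacement, and while exactly $r$ inhibitory cells are negative, these velocities are $2r-1$ for negative cells, $2r+1$ for positive cells, and $2r-\gamma$ for $E$. Up to $O(1/\kappa)$, stage $r\ge1$ thus lasts $d_r/(2r-1)$. For $r<n$ it multiplies the $r$th rescaled gap by $(2r+1)/(2r-1)$, and it changes no other gap. Stage $0$ lasts
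\[
L_0=\alpha\sum_{r=1}^n\frac{2r-\gamma}{2r-1}d_r
\]
and carries $e^tx_1$ from $0$ to $L_0$. This proves \eqref{eq:approx} whenever $d_n\ge M_1/\kappa$.

\emph{Growth of the amplitude.} Since $L_0\ge\Lambda d_n$ and $\tau\le1+2L_0$,
\[
d_n'\ge\frac{\Lambda d_n}{1+2\Lambda d_n}-\frac C\kappa .
\]
Choose $p_0$ with $1+2\Lambda p_0<\Lambda$, and then $M_2\ge M_1$ large. From $d_n\ge M_2/\kappa$, the value of $d_n$ grows geometrically until it exceeds $p_0$, and then stays above $p_0$. Lemma \ref{lem:escape} with $M=M(M_2)$ completes the proof.
\end{proof}

When the $E_i$ agree we write $d'=Q(d)$. For any solution that reaches $\K$, $d'-Q(d)\to0$ along successive returns. The limit set $\Omega$ of its even returns therefore satisfies $Q^2\Omega=\Omega$. If $\Omega$ is a point, the solution converges to a periodic orbit.

A \emph{face} is obtained by requiring some gaps to vanish and the others to be positive.

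\begin{Lemma}\label{lem:smooth}
On compact subsets of a face, $Q-Q_0=O(1/\kappa)$ in $C^2$.
\end{Lemma}
\begin{proof}
The clusters and $E$ pass through zero one at a time. Cut the half-cycle at the sections $y=\pm\delta$, where $y$ is the variable that is crossing and $\delta$ is small. Outside these windows the vector field is exponentially close to its limit, with derivatives. Inside a window, $\dot y$ is bounded away from zero whatever the value of $\phi(y)\in[-1,1]$. The other variables $z$ therefore solve $dz/dy=G(y,z,\phi(y))$, up to exponentially small terms, with $G$ smooth and independent of $\kappa$. Since $\int|\phi-\sgn|\,dy=O(1/\kappa)$, the claim follows from Gronwall's inequality for this equation and its first two variational equations.
\end{proof}

\subsection{Dynamics of the limiting map}\label{sec:limit}
The map $Q_0$ is the projectivization of the linear map $\Mvec$ on $\R^{1+n}$ defined by $\Mvec(1,d)=\tau(d)(1,Q_0(d))$. The matrix $\Mvec^2$ is nonnegative, and triangular in a suitable ordering. It multiplies $d_r$, for $r<n$, by
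\[
\rho_r=1+\frac{4n}{(2r-1)(2n-2r-1)},
\]
and its other two eigenvalues are $\Lambda^2$ and $1$. The largest $\rho_r$ is $\rho$, attained only at $r=1$ and $r=n-1$. Let $d^{\rm syn}$ be the positive fixed point of $Q_0$ on the line where all gaps vanish; there $\tau=\Lambda$. Taking powers of $\Mvec$ gives two cases.
\begin{itemize}
\item If $\Lambda^2>\rho$, the iterates of $Q_0$ converge to $d^{\rm syn}$ uniformly on $\K$.
\item If $\Lambda^2<\rho$, they approach a segment $\Lc$ of fixed points of $Q_0^2$ (a point if $n=2$), uniformly on each set $\K\cap\{d_1+d_{n-1}\ge\delta\}$. The segment represents the $\rho$-eigenspace of $\Mvec^2$. On it the inner gaps vanish and $d_1+d_{n-1}>0$.
\end{itemize}
Apply \eqref{eq:approx} over successive blocks of a fixed, large number of returns. It follows that a settled solution starting in the respective set eventually stays within $o(1)$ of $d^{\rm syn}$ or of $\Lc$.

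\subsection{Synchronous and solitary cycles}
Put $w=(1-\phi)/2=1/(1+e^{2\kappa x})$ and $W(t)=\sum_jw(x_j)$. We will use
\begin{equation}\label{eq:w}
w'=-2\kappa w(1-w),\qquad w(a)-w(b)=w(a)\bigl(1-w(b)\bigr)\bigl(1-e^{-2\kappa(b-a)}\bigr).
\end{equation}
Fix a half-cycle starting in $\K$. A \emph{probe} is a solution of $\dot\xi=-\xi+\phi(\xi)+S(t)$ lying between $x_1$ and $x_n$. By the proof of Lemma \ref{lem:map}, there is an interval $I=[c,T-c]$ on which $E$ is bounded away from zero, and outside which all probes are. On $I$,
\begin{equation}\label{eq:probe}
\dot\xi=-\xi+1+2W-2w(\xi)+\tilde\eta(t),\qquad \tilde\eta=O(\kappa^{-2}).
\end{equation}
Since $W\ge w(\xi)$, we have $\dot\xi\ge\frac34-\xi$ there. Hence $W$ is nonincreasing on $I$ up to $o(1)$, and every convex combination $\xi$ of two probes satisfies
\begin{equation}\label{eq:cross}
\int_0^Te^{-\kappa|\xi|}\,dt=O(1/\kappa).
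\end{equation}
For a probe, changing variables to $\omega=w(\xi)$ gives
\begin{equation}\label{eq:sigma}
\sigma(\xi):=\int_0^T\phi'(\xi)\,dt=\int_0^1\frac{2\,d\omega}{V_\xi(\omega)}+o(1),\qquad V_\xi(\omega)=1+2W-2\omega\ge1 .
\end{equation}
Here $W$ is evaluated when $w(\xi)=\omega$. Values of $\omega$ within $1/\kappa$ of $0$ or $1$ contribute $o(1)$ and are omitted.

\begin{proof}[Proof of Theorem \ref{thm:fixed}(a) and (c)]
The variational equation along a clustered solution splits into vectors constant on each cluster and zero-sum vectors within one cluster, as in \cite[Lemma 2]{BKS}. Zero-sum excitatory vectors decay. Zero-sum vectors in an inhibitory cluster $\xi$ are multiplied by $e^{\sigma(\xi)-T}$ in a half-cycle.

On the line where all gaps vanish, $Q_0$ has derivative $1/\Lambda$ at $d^{\rm syn}$. By Lemma \ref{lem:smooth}, $Q$ is a contraction on a fixed neighborhood in this line, and its fixed point is the synchronous cycle. There $V_\xi=1+2(n-1)\omega$, so $e^{\sigma-T}=\beta_{n-1}/\Lambda+o(1)$. This proves (a).

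Let $\Lambda^2<\rho$. Solutions starting near $\Lc$ stay near it, and so do not synchronize. For $n\ge4$, let $d^{\rm sol}$ be the endpoint of $\Lc$ with $d_{n-1}=0$. Within its face, $Q_0^2$ has multipliers $\Lambda^2/\rho$ and $1/\rho$ there. Thus $Q^2$ is a contraction, in a suitable norm, on a fixed neighborhood in the face. This gives a solitary cycle of period $\log\rho+o(1)$.

For its cluster of $n-1$ cells, $V_\xi$ tends to $3+2(n-2)\omega$ in one half-cycle and to $1+2(n-2)\omega$ in the other. The remaining multiplier therefore tends to
\[
\rho^{-1}\bigl[(2n-1)(2n-3)/3\bigr]^{1/(n-2)} .
\]
The second factor decreases with $n$, by its integral representation. It equals $\sqrt{35/3}<21/5$ at $n=4$ and $21^{1/3}<3$ at $n=5$. The cycle is therefore stable. Any of the $n$ cells can be the separated one, lying either above or below the others.
\end{proof}

\section{Gaps of arbitrary size and global synchrony}
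For probes $a<b$, define the \emph{stretch} of $[a,b]$ in a half-cycle by
\[
\Gamma=e^T\,\frac{(b-a)(T)}{(b-a)(0)} .
\]
It is the average of $e^{\sigma(\xi)}$ over initial values $\xi(0)\in[a(0),b(0)]$. The quantity $e^t(b-a)$ is nondecreasing, and $1\le\Gamma\le e^2+o(1)$ by \eqref{eq:sigma}.

Let $\Gamma_r$ be the stretch of a gap $d_r>0$. For this gap write $a=x_r$, $b=x_{r+1}$, $w_a=w(a)$, $w_b=w(b)$ and
\[
q(t)=1+2\sum_{j\ne r,r+1}w(x_j)\in[1,2n-3].
\]

\begin{Lemma}\label{lem:gap}
Uniformly on $\K$, we have $\Gamma_r\le\beta_r+O(1/\kappa)$. Moreover, for $q_*\in\{1,2n-3\}$,
\begin{equation}\label{eq:id}
q_*\Gamma_rd_r=(q_*+2)d_r+2\int_Ie^t(q_*-q)(w_a-w_b)\,dt+O\bigl(\kappa^{-2}\min(1,\kappa d_r)\bigr).
\end{equation}
\end{Lemma}
\begin{proof}
Let $h(x)$ be a smooth positive function of $w(x)$, and put $J=\int_a^bh\,dx$. By \eqref{eq:probe}, on $I$,
\begin{equation}\label{eq:J}
\dot J+J=h(b)(q+2w_a)-h(a)(q+2w_b)+R,\qquad R=\int_a^b(\tilde\eta-x)h'(x)\,dx .
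\end{equation}
The integrand of $R$ is bounded by $Ce^{-\kappa|x|}$, so \eqref{eq:cross} gives $\int_I|R|\,dt=O(d_r/\kappa)$.

First take $h=(1+2rw)^{1/r}$. Since $q\ge1+2(r-1)w_a$ and $w_a\ge w_b$, the inequality of arithmetic and geometric means gives
\[
\frac{q+2w_a}{q+2w_b}\le\frac{r\,h(a)^r}{(r-1)h(a)^r+h(b)^r}\le\frac{h(a)}{h(b)} .
\]
Hence $\dot J+J\le R$. Up to exponentially small relative errors, $e^tJ$ equals $\beta_rd_r$ at the start of $I$ and $\Gamma_rd_r$ at its end. This proves the bound.

Now take $h=q_*+2w$. The first two terms on the right of \eqref{eq:J} combine to $2(q_*-q)(w_a-w_b)$. The function $xh'(x)$ is odd, so it has a primitive bounded by $C\kappa^{-1}e^{-\kappa|x|}$. Thus we also have $\int_I|R|\,dt=O(\kappa^{-2})$. Integrating \eqref{eq:J} gives \eqref{eq:id}.
\end{proof}

For an outer gap, Lemma \ref{lem:gap} allows a stretch of $3\beta_{n-1}$ per full cycle, which exceeds $\rho$ when $n\ge3$. A nearby cluster does increase the stretch of a leading gap. The next lemma shows that, for $n\ge8$, it takes back more when the same gap trails.

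\begin{Lemma}\label{lem:outer}
Let $n\ge8$, and suppose that $x_{n-1}-x_2\le\kappa^{-2}$ during two consecutive half-cycles. Let $\ell>0$ be the length, at their junction, of the gap that first leads and then trails. The product of its two stretches is at most
\[
\rho\,(1-cf),\qquad f=\frac{1-e^{-2\kappa\ell}}{\kappa\ell}\in(0,2).
\]
\end{Lemma}
\begin{proof}
In both half-cycles, the error in \eqref{eq:id} divided by $d_r$ is $O(f/\kappa)$.

While the gap leads, $b-a\le e^{T-t}\ell$. By concavity, $e^t(1-e^{-2\kappa(b-a)})\le e^T\kappa\ell f$. Also $2n-3-q\le2(n-2)(1-w_a)$ and $q\ge1+2(n-2)w_a$. Using \eqref{eq:w} and the variable $\omega=w_a$,
\[
2\int_Ie^t(2n-3-q)(w_a-w_b)\,dt\le e^T\ell f\left(\int_0^1\frac{2(n-2)\,d\omega}{1+2(n-2)\omega}+o(1)\right).
\]
Since $e^T\ell=\Gamma_{n-1}d_{n-1}$, identity \eqref{eq:id} with $q_*=2n-3$ yields
\[
\Gamma_{n-1}\le\frac{\rho/3}{1-(B_n+o(1))f},\qquad B_n=\frac{\log(2n-3)}{2n-3}.
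\]

While the gap trails, $b-a\ge e^{-t}\ell$, so $e^t(1-e^{-2\kappa(b-a)})\ge\kappa\ell f$. With $\omega=w_b$,
\[
2\int_Ie^t(q-1)(w_a-w_b)\,dt\ge\ell f\left(\int_0^1\frac{(q-1)w_a}{\omega\,(q+2w_a)}\,d\omega-o(1)\right).
\]
The integrand increases with $q$ and with $w_a$. We have $w_a\ge\omega$ and $q-1\ge2(n-3)e^{-2/\kappa}\omega$. Hence \eqref{eq:id} with $q_*=1$ gives $\Gamma_1\le3-(A_n-o(1))f$, where
\[
A_n=\int_0^1\frac{2(n-3)\omega\,d\omega}{1+2(n-2)\omega}=\frac{n-3}{n-2}\left(1-\frac{\log(2n-3)}{2n-4}\right).
\]
Now $A_n$ increases with $n$, $B_n$ decreases, and $A_8/3>0.21>0.2>B_8$. Multiplying the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(b)]
Under either hypothesis $\Lambda^2>\rho$. By Lemma \ref{lem:map} and \S\ref{sec:limit}, almost every solution eventually has $d=d^{\rm syn}+o(1)$ and $e^T=\Lambda+o(1)$. By Lemma \ref{lem:gap}, a full cycle multiplies $d_r$ by at most $\beta_r\beta_{n-r}/\Lambda^2+o(1)$. Convexity of $\log\beta_r$ gives $\beta_r\beta_{n-r}\le3\beta_{n-1}$. Thus all gaps decay if $\Lambda^2>3\beta_{n-1}$.

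For $n\ge8$, the inner gaps satisfy
\[
\beta_r\beta_{n-r}\le\sqrt5\,\beta_{n-2}<\rho .
\]
Indeed, for $n=8,\dots,12$ the middle term is below $3.43$, $3.30$, $3.19$, $3.11$, $3.04$ respectively, and for $n\ge13$ it is below $3$. So the inner gaps decay. Lemma \ref{lem:outer} then applies at all late times, and the outer gaps decay too.

In both cases $\Omega$ lies on the line where all gaps vanish, close to $d^{\rm syn}$. There $Q$ is a contraction, so $\Omega$ is its fixed point.
\end{proof}

\section{Large networks below the threshold}
Fix $\alpha>1$. As $n\to\infty$ we have $\Lambda\to\alpha$, $\rho\to3$ and $\beta_{n-1}\to1$. Theorem \ref{thm:large}(a) and the stability claims in (b) therefore follow from Theorem \ref{thm:fixed}. It remains to prove convergence when $1<\alpha<\sqrt3$.

We take first $n$ and then $\kappa$ large. We write $o_n(1)$ for quantities that tend to zero as $n\to\infty$. Discarding a null set, we consider only solutions that reach $\K$ and have distinct inhibitory activities.

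\subsection{The inner gaps close}
\begin{Lemma}\label{lem:inner}
Along every such solution, $x_{n-1}-x_2\to0$.
\end{Lemma}
\begin{proof}
Fix the labels at one return. Let $k=\lfloor n/2\rfloor+1$, $D=x_k-x_2$ and $u=x_2-x_1$. By symmetry it suffices to prove $D\to0$. Denote the stretches of these two intervals by $\Gamma_D$ and $\Gamma_u$. Since $\tau\le1+4\alpha<8$ and $e^2<8$, distances between probes stay within a factor $8$ of their initial values during a half-cycle.

Consider a half-cycle in which $u$ trails. A probe that is further ahead passes each level earlier, when $W$ is larger. By \eqref{eq:sigma}, $\sigma$ is thus nonincreasing in the initial value, up to $o(1)$. Consequently
\begin{equation}\label{eq:mono}
\log\Gamma_D-o(1)\le\sigma(x_2)\le\log\Gamma_u+o(1).
\end{equation}

Suppose that $\sigma(x_2)>\log\alpha$. Then $\kappa D\ge1$ initially. Otherwise we would have $V_{x_2}\ge1+2(k-1)e^{-16}\omega$, and $\sigma(x_2)$ would be small for large $n$. A probe $\xi$ starting in the front half of $[x_2,x_k]$ therefore stays at least $1/(16\kappa)$ ahead of $x_2$. Comparing the contributions of $x_2$ to $W$ by means of \eqref{eq:w},
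\[
V_\xi\ge V_{x_2}+\tfrac15\omega(1-\omega)-o(1),\qquad
\sigma(x_2)-\sigma(\xi)\ge\frac15\int_0^1\frac{\omega(1-\omega)}{V_{x_2}^2}\,d\omega-o(1).
\]
The function $1/V_{x_2}$ is at most $1$ and has integral at least $\frac12\log\alpha-o(1)$. The last integral is therefore bounded below in terms of $\alpha$ alone. Averaging $e^\sigma$, we get $\log\Gamma_D\le\log\Gamma_u-\delta$, where $\delta>0$ depends only on $\alpha$.

Put $m=2/\delta$, and recall that $\log\Gamma_D\le2+o(1)$. Using \eqref{eq:mono} when $\sigma(x_2)\le\log\alpha$, we find in both cases that
\[
\log\Gamma_D+m\log(\Gamma_D/\Gamma_u)\le\log\alpha+o(1).
\]
In the next half-cycle, each probe in the interval $D$ has at least $n/2$ cells at or behind it. Then $V_\xi\ge1+(n-2)\omega$ and $\Gamma_u\ge1$, so the same expression is at most $\frac12\log\alpha$ for large $n$.

Finally, \eqref{eq:approx} gives $T\ge\log\Lambda-\log(d_n'/d_n)-o(1)$. The long-run mean duration of a full cycle is thus at least $2\log\alpha-o(1)$. It follows that $\log D+m\log(D/u)\to-\infty$. Since $u$ is bounded, $D\to0$.
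\end{proof}

Write $u=d_1$, $v=d_{n-1}$ and $p=d_n$, and let $\Fc$ be the set where all inner gaps vanish. By Lemma \ref{lem:inner}, $\Omega\subset\Fc$. Apply \S\ref{sec:limit} with $\delta$ tending slowly to zero as $\kappa\to\infty$. Either the solution eventually stays within $o(1)$ of $\Lc$, or $u+v=o(1)$ at all returns.

In the second case, \eqref{eq:approx} shows that eventually $d=d^{\rm syn}+o(1)$. It also shows that a full cycle takes an outer gap of length $\ell$ to one of length at least $(\rho/\Lambda^2-o(1))\ell-C/\kappa$. Since $\rho>\Lambda^2$ and the gaps stay small, eventually $u,v\le C/\kappa$. We treat the two cases in turn.

\subsection{Two separated cells compete}
\begin{Lemma}\label{lem:compete}
Almost every solution that eventually stays within $o(1)$ of $\Lc$ converges to one of the solitary cycles of Theorem \ref{thm:fixed}(c).
\end{Lemma}
\begin{proof}
Let $\theta=\log\bigl(3u/(\sqrt\rho\,v)\bigr)$. The map $Q_0$ sends $\theta$ to $-\theta$. Along a solution $\theta'=-\theta+O(1)$, because stretches are bounded.

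Suppose that $\theta\ge\Theta\ge0$ at a late return. Then $u\ge c$, so by \eqref{eq:approx} its stretch over the next full cycle is $\rho+O(1/\kappa)$, uniformly in $\Theta$. Lemma \ref{lem:outer} applies to $v$, with $f\ge c\min(1,e^\Theta/\kappa)$. For a large fixed $\Theta$ we obtain $\theta''\ge\theta+1/\kappa$. Repeating this, one outer gap tends to zero. The limit set of these returns lies in the face of $d^{\rm sol}$ and near that point. The solution thus converges to a solitary cycle.

Otherwise $|\theta|\le C$ at all late returns, and $\Omega$ lies in a fixed compact part of $\Fc\cap\{u,v>0\}$. We show that such solutions form a null set.

On this part of $\Fc$, the cluster of $n-2$ cells crosses zero while the other two cells are saturated. It does so at $e^t=\chi+o(1)$, where
\[
\chi=1+\frac p{2n-1}+\frac v{2n-3},
\]
and with speed $3+2(n-3)\omega+o(1)$. Only this crossing contributes to the integral in \eqref{eq:id}, up to exponentially small terms. For the two outer gaps we obtain
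\[
\Gamma_1=3-\frac{L\chi+o(1)}{\kappa u},\qquad
\Gamma_{n-1}=\frac\rho3+\frac{L\chi+o(1)}{(2n-3)\kappa v},\qquad
L=\int_0^1\frac{2(n-3)\,d\omega}{3+2(n-3)\omega}>0 .
\]
Hence $\theta'=-\theta+(LF+o(1))/\kappa$, where $F=\chi\bigl(\frac1{3u}+\frac1{(2n-1)v}\bigr)$, and
\begin{equation}\label{eq:drift}
\kappa\,(\theta\circ Q^2-\theta)\longrightarrow L\,(F\circ Q_0-F)
\end{equation}
locally uniformly. The left side is bounded in $C^2$ by Lemma \ref{lem:smooth}, so the convergence holds in $C^1$.

We evaluate the limit on $\Lc$. Put $Z_1=(1,d^{\rm sol})$ and $Z_2=\Mvec Z_1/\sqrt\rho$. The point of $\Lc$ with coordinate $\theta$ is represented by $e^\theta Z_1+Z_2$. Extend $\chi$ to a linear form on $\R^{1+n}$. Let $\chi_i=\chi(Z_i)$ and $u_1=d^{\rm sol}_1$. Then
\[
F(\theta)=\frac{e^\theta\chi_1+\chi_2}{3u_1}\left(e^{-\theta}+\frac{\sqrt\rho}{2n-1}\right),\qquad
F(-\theta)-F(\theta)=\frac{2\sinh\theta}{3u_1}\left(\chi_2-\frac{\sqrt\rho\,\chi_1}{2n-1}\right).
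\]
The last bracket is positive, because $\sqrt\rho\,\chi_2\ge\tau(d^{\rm sol})\ge\chi_1$ and $\rho<2n-1$. On $\Lc$, the limit in \eqref{eq:drift} is thus a positive multiple of $\sinh\theta$.

Apply this at the points of $\Omega$ where $\theta$ is largest and smallest. It follows that $\Omega$ lies within $o(1)$ of the point $\theta=0$ of $\Lc$. Near that point use coordinates $(\theta,z)$ on $\Fc$, with $z=0$ on $\Lc$. The multipliers of $Q_0^2$ in $z$ are $\Lambda^2/\rho$ and $1/\rho$. In an adapted norm, on a box of size $o(1)$, Lemma \ref{lem:cone} applies to $Q^2$ with $\lambda=c/\kappa$, $b=C/\kappa$, $\delta=o(1)$ and a fixed $\nu<1$. Up to symmetry, all these solutions converge to one unstable cycle, and so they form a null set.
\end{proof}

\subsection{Solutions close to synchrony}
In the remaining case, all inhibitory cells pass through the sigmoid together. Rescaling activities and time by $\kappa$ in \eqref{eq:probe} gives the limiting problem
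\begin{equation}\label{eq:scat}
\dot y_j=1+2\sum_{i\ne j}w_i,\qquad w_i=\bar w(y_i),\qquad \bar w(y)=\frac1{1+e^{2y}},\qquad y_2=\dots=y_{n-1}.
\end{equation}
The gaps $X=y_2-y_1$ and $Y=y_n-y_2$ increase from limits $X_-,Y_-$ at $t=-\infty$ to limits $X_+,Y_+$ at $t=+\infty$. Define $\mathcal S(X_-,Y_-)=(X_+,Y_+)$.

\begin{Lemma}\label{lem:scat}
Uniformly in $X_-,Y_-\ge0$,
\[
X_+=X_-\bigl[\max(1,\,3-\log n/X_-)+o_n(1)\bigr],\qquad Y_+=Y_-\bigl[1+o_n(1)\bigr].
\]
For fixed $\varepsilon>0$, $D\mathcal S=\mathrm{diag}(3,1)+o_n(1)$ uniformly on $X_-\ge(\frac12+\varepsilon)\log n$. On $X_-=0$ we have $\partial Y_+/\partial Y_-=1+o_n(1)$ uniformly.
\end{Lemma}
\begin{proof}
The calculations of Lemma \ref{lem:gap} apply to \eqref{eq:scat} without leak or remainder. They give $Y_+\le\beta_{n-1}Y_-$. For $J=\int_{y_1}^{y_2}(1+2\bar w)\,dy$ they give
\[
\dot J=-(q-1)\dot X,\qquad 0\le q-1\le2nw_2,\qquad J(+\infty)=X_+ .
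\]
Set $b_\pm=\frac12\log n\pm\sqrt{\log n}$. By \eqref{eq:w}, $d\log X/dy_2\le2e^{2y_2}/(n-3)$. Hence $X=X_-(1+o_n(1))$ when $y_2=b_-$, and $X_+\le J$ at that moment. When $y_2=b_+$ we have $X\ge X_-$ and $J\le X_+(1+o_n(1))$, since $q-1=o_n(1)$ from then on. The mean of $1+2\bar w$ over $[b_\pm-X,b_\pm]$ is $\max(1,3-\log n/X)+o_n(1)$, uniformly in $X>0$. These facts give the formula for $X_+$.

For the derivatives, take $y_2$ as independent variable:
\[
dX/dy_2=2(w_1-w_2)/\dot y_2,\qquad dY/dy_2=2(w_2-w_n)/\dot y_2 .
\]
The derivatives of the right sides in $X$ and in $Y$ are bounded by absolute multiples of $|\bar w'(y_1)|/\dot y_2$ and $|\bar w'(y_n)|/\dot y_2$ respectively. Since $\dot y_n\ge1+2(n-1)w_n$, we have $\int|\bar w'(y_n)|\,dt=o_n(1)$. This proves the claim on $X_-=0$.

If $X_-\ge(\frac12+\varepsilon)\log n$, stop at $y_2=b_1:=\frac{1+\varepsilon}2\log n$. Until then $y_1\le-\frac\varepsilon2\log n$, so $\int|\bar w'(y_1)|\,dt=o_n(1)$ as well. The derivative of this stage is the identity plus $o_n(1)$.

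Continue with $y_1$ as independent variable, starting from $y_1=b_1-X$. At the junction, $dX/dy_1=2+o_n(1)$ and $dY/dy_1=o_n(1)$. Passing from variations at fixed $y_2$ to variations at fixed $y_1$ therefore contributes the matrix $\mathrm{diag}(3,1)+o_n(1)$. Afterwards, the derivatives of the right sides are bounded by an absolute multiple of $ne^{-2y_2}$, and $dy_2/dy_1\ge1$. Their integrals are $o_n(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}(b)]
By Lemmas \ref{lem:inner} and \ref{lem:compete}, we need only treat solutions that approach $\Fc$ with $d=d^{\rm syn}+o(1)$ and $u,v\le C/\kappa$. Use coordinates $(X,Y,p)=(\kappa u,\kappa v,p)$ on $\Fc$. On bounded sets, $Q$ converges in $C^1$ to the map
\begin{equation}\label{eq:micro}
(Y',X')=\frac\chi\tau\,\mathcal S\Bigl(\frac X\chi,\frac Y\chi\Bigr),\quad p'=\frac{\Lambda p}\tau,\qquad
\chi=1+\frac p{2n-1},\quad \tau=1+\frac{2n\alpha p}{2n-1}.
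\end{equation}
To see this, argue as in Lemma \ref{lem:smooth}, with $y=\kappa x_2$ as independent variable in the window $|x_2|\le\delta$. The equations for $(E,X,Y)$ have right sides bounded, with two derivatives, by $C(\kappa^{-1}+e^{-2|y|})$. Thus $Q$ is bounded in $C^2$. On $|y|\le\sqrt\kappa$ the equations converge to \eqref{eq:scat}. Outside that range the gaps decay like $e^{-t}$, up to $o(1)$. This gives uniform convergence, and hence $C^1$ convergence. Vanishing gaps are preserved, so the stretches converge uniformly as well.

At $d^{\rm syn}$ we have $\tau=\alpha+o_n(1)$ and $\chi=1+o_n(1)$. Follow either outer gap, and write its length as $s\log n/\kappa$ at the start of each half-cycle in which it trails. Stretches depend continuously on the state, and the solution approaches $\Fc$. So Lemma \ref{lem:scat} gives, at late times,
\begin{equation}\label{eq:s}
s''=s\left[\alpha^{-2}\max(1,3-1/s)+o_n(1)+o(1)\right].
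\end{equation}
The function $\alpha^{-2}\max(1,3-1/s)$ is nondecreasing, and equals $1$ only at $s_*=1/(3-\alpha^2)>\frac12$. Fix $\varepsilon>0$ with $s_*-4\varepsilon>\frac12$. If $s\le s_*-\varepsilon$ at a late return, the gap tends to zero. If $s\ge s_*+\varepsilon$, it grows geometrically, contradicting $u,v\le C/\kappa$. Each outer gap therefore either tends to zero or eventually keeps $|s-s_*|<\varepsilon$.

If both tend to zero, the solution converges to the synchronous cycle. Otherwise $\Omega$ lies in one of three boxes, each contained in a face. In these boxes, $X/\log n$ is zero or within $2\varepsilon$ of $s_*$, and so is $Y/(\alpha\log n)$, but not both are zero; also $p=d^{\rm syn}_n+o(1)$.

By \eqref{eq:micro} and Lemma \ref{lem:scat}, the derivative of $Q^2$ in the nonzero gaps is close to $3/\alpha^2>1$ times the identity on each box. The derivative of $p''$ is $\Lambda^{-2}+o(1)$ in $p$ and $o(1)$ in the gaps. The remaining derivatives are bounded. Lemma \ref{lem:cone} shows that these solutions converge to finitely many unstable cycles, so they form a null set.
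\end{proof}

\section{Discussion}
For large symmetric balanced networks with a fixed ratio $\alpha>1$ and no self-coupling, we have found the limit of almost every solution at high gain. Of all the partitions of the inhibitory cells that symmetry allows, only two types are reached: one cluster, or one cluster and a single cell.

\subsection*{Role of the missing self-coupling}
The last inhibitory cell to cross zero receives net input $1$. The cells that have already crossed receive $3$, because they still feel its negative output and it does not feel its own. Its gap is therefore tripled once per cycle. Meanwhile the leak contracts the gap by $\Lambda^{-2}\approx\alpha^{-2}$. The two effects cancel at $\alpha=\sqrt3$.

Linearization about the synchronous cycle misses this effect. An infinitesimally delayed cell crosses together with the cluster, and its gap is stretched only by $\beta_{n-1}\approx1$. By \eqref{eq:s}, a gap must reach about $\log n/((3-\alpha^2)\kappa)$ before it grows, and this distance shrinks to zero as the gain increases.

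\subsection*{Relationship to other work}
The model, the synchronization of excitatory cells and the splitting of the linearization are taken from \cite{BKS}. The closest earlier result is the large-gain picture for $\alpha=4$ in \cite{PB}. Theorem \ref{thm:fixed} establishes it in the full phase space and shows that it fails for smaller ratios.

The projective form of $Q_0$ is an instance of the theory in \cite{GP,Ed}, and rescaling near the thresholds of steep sigmoids is standard \cite{PK}. Coombes et al.\ \cite{CLST} point out that synchrony in Wilson--Cowan networks with Heaviside firing rates need not be described by the limit of continuous rates. Lemmas \ref{lem:gap}, \ref{lem:outer} and \ref{lem:scat} control the whole range between these two regimes for the present model. Solitary states were identified in ensembles of oscillators with attractive and repulsive coupling in \cite{MPR}.

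\subsection*{Future directions}
We have not estimated how large $g$ must be as a function of $N$. The six networks listed after Theorem \ref{thm:fixed} remain undecided. So do the case $n_E\le n_I$ and the full list of attractors for small networks below the threshold. The stable cycles found here are hyperbolic, so they persist under sufficiently weak disorder in the weights. Whether they still attract almost every solution is open, since our proof uses the fixed ordering of the inhibitory cells.

\end{document}
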